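# k+1 Knots per Alarm: Exact Rates for Regression Splines Built from Sound Online Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

AKORN (Madhow et al., 2025) fits a linear spline whose knots are the alarms of a forward and a backward online pass, together with the crossovers of two preliminary fits. We determine how far this design can be pushed in Gaussian regression on an equally spaced grid, when the $k$th derivative of the truth has bounded variation. Call a pass *sound* if it rarely raises an alarm while the truth is a polynomial. Suppose each alarm of $r$ sound passes supplies one knot of a degree-$k$ spline. For fixed radius and noise level, the best worst-case mean squared error then has exact order
$$(\log n/n)^{\min\left\{\frac{2r}{2k+1},\ \frac{2k+2}{2k+3}\right\}}.$$
So the minimax exponent needs exactly $k+1$ passes, and no fixed number of passes removes the logarithm. For two opposite passes that also react promptly, crossovers leave the exponent unchanged. The cubic version of the design therefore has exponent $4/7$, worse than the $4/5$ of the linear version.

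## 1. Introduction

A regression spline is only as good as its knots. An attractive way to find them is to read the data in order and record a knot whenever a single polynomial stops fitting. Such a rule needs no information about the smoothness of the truth. This paper asks how accurate the resulting splines can be.

Suppose we observe
$$y_i=f(i/n)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with independent $\mathcal N(0,\sigma^2)$ noise, where $f^{(k)}$ has bounded variation. The minimax mean squared error (MSE) has order $n^{-(2k+2)/(2k+3)}$.

For $k=1$, Madhow et al. (2025) reach this rate up to logarithms with two online passes. Their proof rests on Lemma 7.4 of their paper, which threads a continuous spline between two discontinuous fits by adding knots where the fits cross. They leave $k>1$ open and identify the extension of that lemma as the obstacle.

Can a better detector or a better lemma extend the method to higher degree, or remove the logarithms? We prove the following.

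1. With $r\le k$ sound passes and one knot per alarm, the worst-case MSE is at least of order $(\log n/n)^{2r/(2k+1)}$. This holds even if the knots are relocated afterwards with knowledge of $f$.
2. For $k\ge2$ and two opposite passes that are sound and prompt, adding the crossovers leaves the exponent at $4/(2k+1)$.
3. With any fixed number of sound passes and of knots per alarm, the factor $(\log n)^{(2k+2)/(2k+3)}$ is unavoidable. This includes $k=1$.
4. A rule that does not know the variation of $f$ matches these rates for all $k$ and $r$.

| Exponent of $\log n/n$ | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| linear | 2/3 | **4/5** | **4/5** | **4/5** |
| quadratic | 2/5 | 4/5 | **6/7** | **6/7** |
| cubic | 2/7 | 4/7 | 6/7 | **8/9** |

*Table 1. Bold entries are the minimax exponents.*

The passes may be copies of one another. The polynomial loss therefore has a cheap repair, namely $k+1$ knots per alarm, and our lower bound shows that fewer do not suffice.

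### 1.1. Key Techniques and Other Contributions

1. We hide $k+1$ knots of the truth inside one detection delay, so that each pass reports them as a single event.
2. We control the crossovers with two faint, distant decoys. These bias the preliminary fits so that one lies strictly below the other around the event.
3. We give a bridging lemma that prices each missing knot. It also yields a replacement for Lemma 7.4 in every degree, using $k+1$ fits with separated knots and no crossovers.

## 2. Related Work

The minimax rate is attained without logarithms by tuned offline estimators (Mammen & van de Geer, 1997; Donoho & Johnstone, 1998; Tibshirani, 2014). The best linear smoother has exponent $(2k+1)/(2k+2)$. With at most $k$ sound passes, adaptive knots are thus worse in the worst case than a tuned linear smoother.

Online methods reach the minimax exponent for every $k$ (Baby & Wang, 2020; Chatterjee & Goswami, 2023), but their forecasts are not smooth splines. The closest work is Madhow et al. (2025). We borrow its architecture and its device of bounding the noise in a spline fit by the noise in a piecewise polynomial fit. We know of no earlier lower bound for this architecture.

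Other work studies estimation of free-knot splines (Shen et al., 2020), localisation of polynomial change points (Yu et al., 2020), and online tracking under multiple changes (Gafni et al., 2026). Our question is whether the detected changes support a good spline.

Several tools are classical. The delay argument follows Lorden (1971) and Lai (1998). Our detector uses the multiresolution norm of Nemirovski (1985) and Davies & Kovac (2001), minimised over polynomials as in Fryzlewicz (2024). The partition count goes back to Birman & Solomyak (1967). That $k+1$ coincident knots permit a jump is standard (de Boor, 1978), and our gluing is related to quasi-interpolation (de Boor & Fix, 1973). The functional in Lemma B.1 is Sylvester's apolarity pairing.

## 3. Problem Setup

Fix $k\ge1$. "Polynomial" always means degree at most $k$. Let $V_k(f)$ be the total variation of the weak derivative $f^{(k)}$, and put
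$$\mathcal F_k(C)=\{f: V_k(f)\le C,\ \|f\|_\infty\le C\}.$$
The discrete $TV_1$ of Madhow et al. equals $V_1$ of the linear interpolant. We work on the index scale, writing $\theta(x)=f(x/n)$ for $x\in[0,n]$.

**Definition 3.1.** A *forward pass* outputs alarms $\tau_1<\tau_2<\cdots$ in $[n]=\{1,\dots,n\}$. Whether $t$ is an alarm depends only on $y_1,\dots,y_t$ and on randomness independent of the data. With $\tau_0=1$, the alarm $\tau_j$ is *false* if $\theta$ agrees with a polynomial on $\{\tau_{j-1},\dots,\tau_j\}$. Backward passes are defined by reflection.

**Definition 3.2.** A pass is *sound* if, for every $f\in\mathcal F_k(C)$, it raises no false alarm with probability at least $1-\delta$.

It is *$A$-prompt* if, for every spline $f\in\mathcal F_k(C)$ of degree $k$ with at most $k+3$ knots, the following has probability at least $1-\delta$: on every alarm-free interval, $\theta$ is within squared Euclidean distance $A\sigma^2\log n$ of a polynomial.

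*Remark 3.3.* For $k=1$, soundness of AKORN's passes is asserted by inequality (9) of Madhow et al. Those passes compare a polynomial fit with an online forecaster. We do not reanalyse that forecaster. The two properties are hypotheses of our lower bounds, and we verify both for the pass in Section 4. Theorem 5.2 allows polylogarithmic $A$, to accommodate forecasters with polylogarithmic regret.

### 3.1. Additional assumptions

The noise level $\sigma$ is known. In the lower bounds, $C$ and $\sigma$ are fixed and $n$ exceeds a threshold that does not depend on the passes. The passes there may know $n$, $C$ and $\sigma$.

### 3.2. Additional Notation

For an interval $I$, let $\|v\|_I$ be the Euclidean norm over its integers, and let $d_I(v)$ be the distance from $v$ to the polynomials in that norm. We drop the subscript when $I=[n]$ and set $\mathrm{MSE}(s)=\|s-\theta\|^2/n$. The multiresolution norm is
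$$\|v\|_I^*=\max_{J\subseteq I}|J|^{-1/2}\Big|\sum_{i\in J}v(i)\Big|\le\|v\|_I,$$
where $J$ ranges over integer intervals.

Knots are counted with multiplicity. The spline space $S(K)$ is spanned by the polynomials and the functions $(x-z)_+^{k-j}$, where $z\in K$, $0\le j\le k$, and $j$ is less than the multiplicity of $z$. Here $(x-z)_+^0=1\{x>z\}$. The larger space $F(K)$ consists of the functions that are polynomial on each cell $(z,z']$ cut out by $K$.

As in AKORN, an index $i$ is a *crossover* of $g$ and $h$ if $g-h$ or $h-g$ is nonpositive at $i$ and positive at $i+1$. Sign changes at jumps count.

Finally, put
$$\rho=\frac{\sigma^2\log n}{nC^2},\qquad \gamma_k(r)=\min\Big\{\frac{2r}{2k+1},\frac{2k+2}{2k+3}\Big\}.$$

## 4. OAKS: Online Alarms as Knots for Splines

### 4.1. The algorithm

Let $\lambda=\sigma\sqrt{2\log(2n^2/\delta)}$.

> **Algorithm 1 (one pass).** Set $b=1$. For $t=2,\dots,n$: if every polynomial $p$ has $\|y-p\|^*_{[b,t]}>2\lambda$, raise an alarm at $t$ and set $b=t$.

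> **Algorithm 2 (OAKS).** Run Algorithm 1 a total of $r$ times, each time in either direction. Move each alarm of pass $l$ to a point of $[n]$ within distance $r$, obtaining a set $K_l$. Let $K$ be the multiset union of the $K_l$. Return the least squares fit $\hat s\in S(K)$.

If pass $l$ rounds its alarms to integers congruent to $l$ modulo $r$, all knots are simple and $\hat s$ is $C^{k-1}$.

### 4.2. Computational Complexity

Restricting the test to dyadic intervals changes the norm by a factor of at most 7, which affects only constants below. A test on $\ell$ points is then a linear program with $k+1$ variables and $O(\ell)$ constraints, solvable in $O(\ell)$ operations (Megiddo, 1984). Feasibility is monotone in $t$, so doubling and bisection find all alarms in $O(n\log n)$ operations.

## 5. Theoretical Results

**Theorem 5.1 (Lower bound).** *Fix $k,r\ge1$, $\mu\ge1$, $\mu_0\ge0$ and $\delta\le1/(5r)$. Take any $r$ sound passes, and let $N$ be their total number of alarms. For large $n$ there is $f\in\mathcal F_k(C)$ such that, with probability at least $1/2$, every degree-$k$ spline $s$ with at most $\mu N+\mu_0$ knots satisfies*
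$$\mathrm{MSE}(s)\ge c\,C^2\rho^{\gamma_k(\lfloor\mu r\rfloor)}.$$
*The constant $c>0$ depends only on $k,r,\mu,\mu_0$.*

One knot per alarm is the case $\mu=1$. Two piecewise polynomial fits have at most $k+1$ crossovers per common cell. A large $\mu$ therefore covers AKORN's whole knot set, and gives the lower bound $(\log n/n)^{4/5}$ for $k=1$.

For $k\ge2$, the positions of the crossovers matter as well as their number.

**Theorem 5.2 (Crossovers do not help).** *Let $k\ge2$, $\delta\le1/10$ and $1\le A\le\log^4n$. Take a forward and a backward pass, both sound and $A$-prompt. Form $K_f$ and $K_b$ by placing one knot within distance 2 of each alarm. Let $\tilde K$ be the crossovers of the least squares fits $g\in F(K_f)$ and $h\in F(K_b)$.*

*For large $n$ there is $f\in\mathcal F_k(C)$ such that, with probability at least $1/2$, the sets $K_f$ and $K_b$ are disjoint and every $s\in S(K_f\cup K_b\cup\tilde K)$ satisfies*
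$$\mathrm{MSE}(s)\ge c_k\,A^{-2(k-2)}\,C^2\rho^{4/(2k+1)}.$$

So no extension of Lemma 7.4 can give the minimax exponent on these knots.

**Theorem 5.3 (Bound on OAKS MSE).** *Let $k,r\ge1$, $n\ge k+r$, $\delta\le1/2$, and $C:=V_k(f)\le\sigma n^k$. Put $v=\sigma^2\log(n/\delta)/n$. With probability at least $1-\delta$,*
$$\mathrm{MSE}(\hat s)\le c_{k,r}\Big[v+C^{\frac2{2k+3}}v^{\frac{2k+2}{2k+3}}+1\{r\le k\}\,C^{2-\frac{4r}{2k+1}}v^{\frac{2r}{2k+1}}\Big].$$
*The bound also holds if crossovers are added to $K$. Algorithm 1 is sound, and for $\delta\ge1/n$ it is $A$-prompt with $A$ depending only on $k$.*

For fixed $C$, $\sigma$ and $\delta$, this matches Theorem 5.1 with $\mu=1$ and Theorem 5.2 with constant $A$, including the logarithm.

The next statement replaces Lemma 7.4. It makes no assumption on how the knots were found.

**Proposition 5.4.** *Let $K_1,\dots,K_{k+1}\subset[n-1]$ be disjoint, and suppose their union $K$ contains no two adjacent integers. Then every $\theta\in\mathbb R^n$ satisfies*
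$$\operatorname{dist}(\theta,S(K))^2\le c_k\sum_l\operatorname{dist}(\theta,F(K_l))^2.$$
*With only $k$ sets, no constant independent of $n$ suffices.*

The polynomial loss also affects offline change-point methods.

**Proposition 5.5.** *Let $r\le k$ and $\delta\le1/(5r)$. Take $r$ arbitrary procedures, each returning at most one point with probability at least $1-\delta$ whenever the truth is piecewise polynomial with one break. For large $n$ there is $f\in\mathcal F_k(C)$ such that, with probability at least $1/2$, every degree-$k$ spline whose knots are the returned points has MSE at least $c_kC^2(\sigma^2/(nC^2))^{2r/(2k+1)}$.*

## 6. Proof Sketches

### 6.1. Proof Sketch of Theorems 5.1 and 5.2

A sound pass needs about $w=n\rho^{1/(2k+1)}$ observations to notice a change. Within that distance, the truth can pass between two polynomials that differ by about $C(w/n)^r(x/n)^{k-r}$. Each pass raises at most one alarm for this event. A spline needs $r+1$ knots to produce such a difference, so an error of order $C(w/n)^r$ spreads over a constant fraction of the domain.

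For Theorem 5.2 we add a faint knot on each side of the event. Each pass overshoots these decoys, which biases its fit in a known direction. We choose the signs so that $g<h$ around the event.

For the logarithm, we switch many blocks of bumps on or off at random. A pass that often raises two alarms in an active block must also do so in some inactive block, and the second of those alarms is false. The complete proofs are in Appendix B.

### 6.2. Proof Sketch of Theorem 5.3

An interval containing fewer than $r$ knots contains none from some pass, so the truth is nearly polynomial on it. Neighbouring polynomials therefore nearly agree across $r$ consecutive knots. We switch from one to the next using $k+1$ knots, and Newton's interpolation formula gives the cost of the remaining $k+1-r$ knots being far away. The complete proof is in Appendix C.

## 7. Conclusion and Future Work

Two sound passes, with one knot per alarm, give the minimax exponent for linear splines and for no higher degree. In degree $k$ the right number is $k+1$, and soundness costs exactly $(\log n)^{(2k+2)/(2k+3)}$.

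Our lower bounds do not cover passes that tolerate false alarms, or methods that add a growing number of knots unrelated to the alarms. Uneven designs also remain open.

## References

- Baby, D. and Wang, Y.-X. Adaptive online estimation of piecewise polynomial trends. *NeurIPS*, 2020.
- Birman, M. S. and Solomyak, M. Z. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 1967.
- Chatterjee, S. and Goswami, S. Spatially adaptive online prediction of piecewise regular functions. *ALT*, 2023.
- Davies, P. L. and Kovac, A. Local extremes, runs, strings and multiresolution. *Ann. Statist.*, 2001.
- de Boor, C. *A Practical Guide to Splines*. Springer, 1978.
- de Boor, C. and Fix, G. Spline approximation by quasiinterpolants. *J. Approx. Theory*, 1973.
- Donoho, D. and Johnstone, I. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.
- Fryzlewicz, P. Narrowest significance pursuit. *JASA*, 2024.
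- Gafni, T., Iyengar, G. and Zeevi, A. The cost of learning under multiple change points. arXiv:2602.11406, 2026.
- Lai, T. L. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inf. Theory*, 1998.
- Lorden, G. Procedures for reacting to a change in distribution. *Ann. Math. Statist.*, 1971.
- Madhow, S., Baby, D. and Wang, Y.-X. AKORN: Adaptive Knots generated Online for RegressioN splines. *ICML*, 2025.
- Mammen, E. and van de Geer, S. Locally adaptive regression splines. *Ann. Statist.*, 1997.
- Megiddo, N. Linear programming in linear time when the dimension is fixed. *J. ACM*, 1984.
- Nemirovski, A. Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Syst. Sci.*, 1985.
- Shen, Y., Han, Q. and Han, F. On a phase transition in general order spline regression. arXiv:2004.10922, 2020.
- Tibshirani, R. J. Adaptive piecewise polynomial estimation via trend filtering. *Ann. Statist.*, 2014.
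- Yu, Y., Chatterjee, S. and Xu, H. Localising change points in piecewise polynomials of general degrees. arXiv:2007.09910, 2020.

## A. Helper Lemmas

Constants in $\lesssim$ and $\asymp$ depend only on $k,r,\mu,\mu_0$. Put $V=Cn^{-k}$, which bounds the variation of $\theta^{(k)}$.

**Lemma A.1.** *Let $I$ be an interval of $\ell$ integers.*

1. *If $\ell\ge k+1$, $q$ is a polynomial, and $x$ is within $O(\ell)$ of $I$, then $|q^{(j)}(x)|\lesssim\ell^{-j-1/2}\|q\|_I^*$.*
2. *The projection of $v$ onto the polynomials on $I$ has norm $\lesssim\|v\|_I^*$. Hence $\|v\|_I\lesssim\|v\|_I^*+d_I(v)$.*
3. *If $v$ vanishes on a subinterval $I'$ with $|I'|\ge\max(\ell/3,k+1)$, then $d_I(v)\gtrsim\|v\|_I$.*

*Proof.* (1) Let $h=\lfloor\ell/(k+1)\rfloor$, $x_0=\min I$, and $\bar q(x)=h^{-1}\sum_{i=0}^{h-1}q(x+i)$. Then $|\bar q(x_0+jh)|\le\|q\|_I^*/\sqrt h$ for $0\le j\le k$. Lagrange interpolation bounds the coefficients of $\bar q$ in the variable $(x-x_0)/h$. In that variable, the map $q\mapsto\bar q$ is unit triangular with bounded entries, so its inverse is bounded.

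(2) For $\ell\ge k+1$, summation by parts and (1) give
$$\Big|\sum_{i\in I}v(i)q(i)\Big|\le\sqrt\ell\,\|v\|_I^*\big(\max|q|+\ell\max|q'|\big)\lesssim\|v\|_I^*\|q\|_I.$$
For $\ell\le k$, use $|v(i)|\le\|v\|_I^*$.

(3) By (1), every polynomial $q$ has $\|q\|_I\lesssim\|q\|_{I'}\le\|v-q\|_I$. Apply the triangle inequality. ∎

**Lemma A.2.** *An interval $I$ of length $\ell\ge1$ has $d_I(\theta)\lesssim V_I\ell^{k+1/2}$, where $V_I$ is the variation of $\theta^{(k)}$ on its interior. A family of integer intervals with disjoint interiors, each having $d_I(\theta)>\lambda$, has size $\lesssim M:=(C\sqrt n/\lambda)^{2/(2k+3)}$.*

*Proof.* The first claim is Taylor's theorem. For the second, Hölder's inequality bounds the size of the family by a constant times
$$\sum_I(V_I\ell_I^{k+1/2}/\lambda)^{2/(2k+3)}\le(Vn^{k+1/2}/\lambda)^{2/(2k+3)}=M.\qquad∎$$

We also use a standard change of measure. If an event $E$ depends on the data only through $(y_i)_{i\in I}$, then Cauchy–Schwarz applied to the likelihood ratio gives
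$$P_\theta(E)^2\le\exp(\|\theta-\theta'\|_I^2/\sigma^2)\,P_{\theta'}(E).\tag{2}$$

## B. Proofs of the Lower Bounds

### B.1. What few knots cannot do

**Lemma B.1.** *Fix $1\le\nu\le k$ and $\zeta>0$. Let $U=(u-\zeta n,u+\zeta n)\subset[0,n]$ and $0<w\le\zeta n/2$. Suppose that within $U$, $\theta$ equals a polynomial $\pi$ to the left of $u$ and equals $\pi+p$ to the right of $u+w$, where*
$$p(x)=\alpha_0+\alpha\big((x-u)/n\big)^{k-\nu},\qquad\alpha_0,\alpha\ge0.$$
*For large $n$, every spline $s$ with at most $\nu$ knots in $U$ has $\mathrm{MSE}(s)\ge c_{k,\zeta}\,\alpha^2$.*

*Proof.* Use the variable $X=(x-u)/n$. Let $Q(z)=\sum_jQ_jz^j$ be the monic polynomial of degree $\nu$ whose roots are the rescaled knots in $U$, padded with zeros. Its coefficients are bounded.

Define a linear functional on polynomials by $\Lambda(X^{k-j})=(-1)^jQ_j/\binom kj$. Then $\Lambda((X-z)^k)=Q(z)$ for all $z$. Differentiating in $z$ shows that $\Lambda((X-z)^{k-j})=0$ when $z$ is a knot in $U$ of multiplicity greater than $j$. Since $Q_\nu=1$, and $Q_k=0$ when $\nu<k$, we also have $|\Lambda(p)|\ge\alpha/\binom k\nu$.

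Choose knot-free intervals $I_-\subset(u-\zeta n,u)$ and $I_+\subset(u+w,u+\zeta n)$, each of length at least $\zeta n/(2\nu+2)$. Let $s_-$ and $s_+$ be the polynomial pieces of $s$ on them. Their difference is a combination of the powers annihilated above, so $\Lambda(s_+-s_-)=0$. Hence
$$\Lambda(p)=\Lambda(s_--\pi)-\Lambda(s_+-\pi-p).$$
By Lemma A.1(1), each term on the right has absolute value at most $c'_{k,\zeta}\,n^{-1/2}\|s-\theta\|$. ∎

### B.2. Hidden features

Set
$$w=n\rho^{1/(2k+1)},\qquad w'=\sqrt{nw},\qquad c_0=\frac1{16k+8},\qquad m_0=\lfloor n^{2c_0}\rfloor.$$
Then $V^2w^{2k+1}=\sigma^2\log n$ and $m_0w'=o(n)$. Both $w$ and $w'/w$ grow at least as a power of $n$.

Fix an integer $m$. A *feature* of width $W\in\{w,w'\}$ is a $C^{k-1}$ spline $\psi$ on $\mathbb R$, with knots in $[0,W]$, that has three properties:

- On the integers of $[-2W,2W]$, its squared distance from each of its two outer polynomial pieces is at most $c_0\sigma^2\log n$.
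- The function $\psi$ and both outer pieces are $o(C)$ uniformly on $[-n,n]$.
- The variation of $\psi^{(k)}$ is at most $V/m$.

We use two kinds. In both, $\kappa>0$ is a small constant depending only on $k$ and $m$.

**Clusters.** For $1\le\nu\le k$ and $B\ge1$, write
$$1+(z/B)^{k-\nu}=\sum_{i=0}^kc_i'(z-i/k)^k.$$
These powers form a basis, so the $c_i'$ are bounded uniformly in $B$. With $\eta=\kappa Vw^k$, define
$$\phi(x)=\eta\sum_{i=0}^kc_i'(x/w-i/k)_+^k.$$
This vanishes for $x\le0$. For $x\ge w$ it equals $\eta+\alpha(x/n)^{k-\nu}$, where
$$\alpha=\kappa\,C\,B^{-(k-\nu)}\rho^{\nu/(2k+1)}.\tag{3}$$
We have $\eta^2w=\kappa^2\sigma^2\log n$, and the variation of $\phi^{(k)}$ is $O(\kappa V)$. So $\phi$ is a feature of width $w$.

**Decoys.** Let $\xi=\kappa V(w/w')^{k+1/2}$. Then $\xi=o(V)$ and $\xi^2(w')^{2k+1}=\kappa^2\sigma^2\log n$. So $\pm\xi x_+^k$ and $\pm\xi(-x)_+^k$ are features of width $w'$.

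Given features $\psi_1,\dots,\psi_m$ of widths $W_1,\dots,W_m$, draw the truth as
$$\theta(x)=\pi(x)+\sum_{j=1}^m\psi_j(x-u_j),\qquad u_j=\Big\lfloor\frac{jn}{m+1}\Big\rfloor+5\lceil w'\rceil U_j.\tag{4}$$
The $U_j$ are uniform on $[m_0]$. The coefficients of the polynomial $\pi$, in powers of $x/n$, are uniform on $[-\frac C{2k+2},\frac C{2k+2}]$. All these variables are independent. For large $n$ the resulting $f$ lies in $\mathcal F_k(C)$.

Call $[u_j-2W_j,u_j+2W_j]$ the $j$th *window*. Call the $m+1$ complementary intervals *gaps*.

**Lemma B.2 (Delay).** *Under (4), the following holds outside an event of probability $o(1)$, uniformly over passes. A pass with no false alarm has no alarm in any window, none in the first gap it reads, and at most one in each other gap.*

*Proof.* By symmetry, consider a forward pass. The claims about gaps hold because $\theta$ is polynomial on each gap.

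Let $\pi_L$ be the leftmost polynomial piece of $\theta$. Its coefficients differ from those of $\pi$ by $o(C)$. So the law of $(\pi_L,u_1,\dots,u_m)$ has density at most $2^{k+1}$ relative to the product law under which $\pi_L$ is uniform on the doubled coefficient box. It suffices to work under that product law.

Fix $j$, and condition on $\pi_L$ and on $u_i$ for $i\ne j$. Let $Z$ be the smallest interval containing the $m_0$ possible $j$th windows, which are disjoint. Let $\theta'$ agree with $\theta$ to the left of $Z$ and continue from there as a polynomial. It does not depend on $u_j$.

Let $E_u$ be the event that one of the first two alarms in $Z$ lies in the window centred at $u$. Then $\sum_uP_{\theta'}(E_u)\le2$. The event $E_u$ depends only on the data up to $u+2W_j$. When $u_j=u$, the squared distance between $\theta$ and $\theta'$ on those indices is at most $c_0\sigma^2\log n$. By (2) and Jensen's inequality,
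$$P(E_{u_j})\le\sqrt{2n^{c_0}/m_0}=o(1).$$

Without false alarms, $Z$ contains at most one alarm before the true window. So an alarm in that window implies $E_{u_j}$. A union bound over $j$ finishes the proof. ∎

### B.3. Proof of Theorem 5.1

Let $\nu=\lfloor\mu r\rfloor$. In each case below, the conclusion has probability at least $1-r\delta-o(1)>1/2$ under a prior on $\mathcal F_k(C)$. It therefore has probability at least $1/2$ for some fixed $f$.

**Case $\nu\le k$.** Choose a constant $m$ with $\mu rm+\mu_0<(\nu+1)m$. Use (4) with $m$ clusters and $B=1$. By soundness and Lemma B.2, $N\le rm$ with the stated probability.

An admissible spline then has fewer than $(\nu+1)m$ knots. The $m$ intervals of radius $n/(3m+3)$ around the $u_j$ are disjoint, so one of them contains at most $\nu$ knots. Lemma B.1 and (3) give $\mathrm{MSE}(s)\gtrsim C^2\rho^{2\nu/(2k+1)}$.

**Case $\nu\ge k+1$.** Now put
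$$m=\lfloor\rho^{-1/(2k+3)}\rfloor,\qquad L=\lceil18\mu r\rceil,\qquad\ell=\lfloor n/(mL)\rfloor.$$
Form $m$ consecutive blocks, each made of $L$ slots of length $\ell$. Make each block active independently with probability $1/2$.

On the right half of every slot of an active block, place a uniform degree-$k$ B-spline of height $H=\kappa V\ell^k/m$. Set $\theta=0$ elsewhere. The variation of $\theta^{(k)}$ is $O(\kappa V)$, and each bump has squared norm
$$\asymp H^2\ell\asymp\kappa^2\sigma^2\log n.$$
Fix $\kappa$ small enough that $f\in\mathcal F_k(C)$ and each active block has squared norm at most $\frac12\sigma^2\log m$.

Consider one pass, and number the blocks in its reading order. Let $G_j$ be the event that block $j$ has at least two alarms and no earlier inactive block does. The events $G_j\cap\{j\text{ inactive}\}$ are disjoint, so
$$\sum_jP(G_j\mid j\text{ inactive})\le2.$$
Apply (2) conditionally on the states of the earlier blocks, and then Jensen's inequality. This gives
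$$P(G_j\mid j\text{ active})\le m^{1/4}P(G_j\mid j\text{ inactive})^{1/2}.$$
By Cauchy–Schwarz, $\sum_jP(G_j)=O(m^{3/4})$. So with probability $1-o(1)$, at most $m^{7/8}$ of the $G_j$ occur.

Suppose also that there is no false alarm. Then consecutive alarms have a knot of $\theta$ strictly between them. Hence:

- Each inactive block, and the leftover interval, has at most one alarm.
- Each block has at most $L(k+2)+1$ alarms.
- Block $j$ has two or more alarms only if $G_j$ occurs.

The pass therefore has at most $m+O(m^{7/8})\le2m$ alarms.

With the stated probability, this holds for all $r$ passes and at least $m/3$ blocks are active. An admissible spline then has at most $3\mu rm$ knots, while there are at least $6\mu rm$ active slots. So it is polynomial on at least $m$ active slots. By Lemma A.1(3),
$$\mathrm{MSE}(s)\gtrsim\frac{m\sigma^2\log n}n\asymp C^2\rho^{(2k+2)/(2k+3)}.\qquad∎$$

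### B.4. Proof of Theorem 5.2

Use (4) with $m=3$ and
$$\psi_1(x)=(-1)^k\xi(-x)_+^k,\qquad\psi_2=\phi,\qquad\psi_3(x)=-(-1)^k\xi x_+^k.$$
The cluster has $\nu=2$ and $B=c'A$, for a large constant $c'\ge8$ depending on $k$. The truth has $k+3$ knots. It equals $\pi$ on $[u_1,u_2]$ and $\pi+p$ on $[u_2+w,u_3]$, where
$$p(x)=\eta\Big[1+\Big(\frac{x-u_2}{Bw}\Big)^{k-2}\Big].$$
When $|x-u_2|\le Bw/2$, we have $\eta/2\le p(x)\le2\eta$.

**Step 1: the knots.** Put $R_2=Bw/4$ and $R_1=R_3=R=c'A^{1/(2k+1)}w'$. Since $k\ge2$ and $A\le\log^4n$,
$$R=o(w'\log n)\qquad\text{and}\qquad R_2=o(R).$$

Each feature vanishes on one side of its centre. By Lemma A.1(3), for $c'$ large, $d_I(\theta)^2>A\sigma^2\log n$ on each interval $I=[u_j-R_j,u_j+R_j]$. Promptness thus forces an alarm of each pass in each of these intervals.

Now apply Lemma B.2 to the features in reading order. The alarm near the first feature must come after its window. It is then the only alarm in that gap, so the alarm near the second feature also comes after its window, and likewise for the third.

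Hence, with probability at least $1-4\delta-o(1)$, we have $K_b=\{a_1,a_2,a_3\}$ and $K_f=\{b_1,b_2,b_3\}$, with
$$u_j-a_j\in(W_j,R_j+2],\qquad b_j-u_j\in(W_j,R_j+2].$$
We work on this event.

**Step 2: least squares on the long cells.** Let $\mathbf e(x)=(1,x/n,\dots,(x/n)^k)^T$. The polynomial fit to $v$ on $I$ is
$$L_Iv(x)=\frac1n\sum_{i\in I}\mathbf e(x)^T\Gamma_I^{-1}\mathbf e(i)\,v(i),\qquad\Gamma_I=\frac1n\sum_{i\in I}\mathbf e(i)\mathbf e(i)^T.$$
The relevant cells of $g$ are $I_1=(b_1,b_2]$ and $I_2=(b_2,b_3]$. Those of $h$ are $J_1=(a_1,a_2]$ and $J_2=(a_2,a_3]$.

After division by $n$, the cells $I_1,J_1$ converge to $[\frac14,\frac12]$ and $I_2,J_2$ converge to $[\frac12,\frac34]$. So the inverse Gram matrices are bounded, and $\Gamma_{I_j}^{-1}-\Gamma_{J_j}^{-1}=O(R/n)$.

Put $T=\sigma\sqrt{w'\log n}/n$, and note that $T=o(\eta)$. We estimate three contributions to the fits.

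*Noise.* Condition on the truth. By Kolmogorov's maximal inequality, the partial sums of $\mathbf e(i)\epsilon_i$ are uniformly $O_P(\sigma\sqrt n)$. Their increments within distance $R+2$ of each $u_j$ are uniformly $O_P(\sigma\sqrt R)$. These bounds hold simultaneously for all possible knot positions. Thus, uniformly on $[0,n]$,
$$L_{I_j}\epsilon-L_{J_j}\epsilon=O_P(\sigma\sqrt R/n)=o_P(T).$$
Each of the two terms separately is $O_P(\sigma/\sqrt n)=o_P(\eta)$.

*The cluster.* The function $\theta-\pi$ on $I_1$ is $O(\eta)$ and is supported on $O(Bw)$ points. The same holds for $\theta-\pi-p$ on $J_2$. Their fits are therefore
$$O(\eta Bw/n)=O\big(B\sqrt{w/w'}\,T\big)=o(T).$$

*The decoys.* On $J_1$, the function $\theta-\pi$ is just the left decoy. It has sign $(-1)^k$ and is supported within $o(n)$ of $n/4$. Its absolute sum is $\gtrsim\xi(w')^{k+1}\asymp nT$.

The kernel of $L_{J_1}$ converges uniformly to the Legendre reproducing kernel of $[\frac14,\frac12]$. At the pair of opposite endpoints, that kernel equals
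$$4\sum_{j=0}^k(2j+1)(-1)^j=4(-1)^k(k+1).$$
By continuity, there is $\zeta\in(0,1/8)$, depending only on $k$, such that
$$L_{J_1}(\theta-\pi)(x)\gtrsim T\qquad\text{for }|x-u_2|\le\zeta n+1.$$
The same argument gives $-L_{I_2}(\theta-\pi-p)(x)\gtrsim T$ on this neighbourhood.

**Step 3: no crossovers.** Combining these estimates, for a constant $c>0$ and uniformly on the neighbourhood,
$$g(x)-h(x)\le\begin{cases}-cT+o_P(T),&x\le a_2,\\-\eta/2+o_P(\eta),&a_2<x\le b_2,\\-cT+o_P(T),&x>b_2.\end{cases}$$
The three lines compare the fits on $(I_1,J_1)$, $(I_1,J_2)$ and $(I_2,J_2)$ respectively.

So with probability at least $1-4\delta-o(1)>1/2$, we have $g<h$ throughout the neighbourhood. The only knots within $\zeta n$ of $u_2$ are then $a_2$ and $b_2$. Lemma B.1 with $\nu=2$ and (3) give the claimed bound. Averaging over the prior yields a fixed $f$. ∎

The proof uses only that knots and cell boundaries lie within bounded distance of the alarms. It therefore covers either convention for assigning a knot to a cell.

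### B.5. Proof of Proposition 5.5

Take $\theta(x)=\phi(x-u)$ with $u=\lfloor n/2\rfloor$, $\nu=r$ and $B=1$, but omit the factor $\log n$ from $\rho$ when defining $w$.

Let $\theta'$ be zero up to $u$ and equal to the right outer piece of $\theta$ afterwards. It has one break, and $\|\theta-\theta'\|^2\lesssim\eta^2w=\kappa^2\sigma^2$. For small $\kappa$, the two data distributions are within $1/4$ in total variation.

Under $\theta$, the procedures therefore return at most $r$ points in all with probability at least $1-1/5-1/4>1/2$. Apply Lemma B.1 and (3). ∎

## C. Proofs for OAKS

### C.1. Spline Existence

**Lemma C.1 (Bridging).** *Let $z_0\le\dots\le z_k$ be integers and $1\le\nu\le k+1$. Let $\ell\ge\max(1,z_{\nu-1}-z_0)$ and $L=z_k-z_0$. Suppose a polynomial $q$ satisfies $|q^{(j)}(z_0)|\le\beta\ell^{-j-1/2}$ for all $j$.*

*Then there is $s\in S(\{z_0,\dots,z_k\})$ such that $e=s-q\,1\{x>z_0\}$ vanishes outside $(z_0,z_k]$ and*
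$$\|e\|^2\lesssim\beta^2\big[1+1\{\nu\le k\}(L/\ell)^{2k-2\nu+1}\big].$$

*Proof.* Define a functional on polynomials in $t$ by
$$\Lambda((z_0-t)^j)=\frac{j!}{k!}\,q^{(k-j)}(z_0).$$
By Taylor's formula, $\Lambda((x-t)^k)=q(x)$.

Let $\omega_i(t)=\prod_{l<i}(t-z_l)$, and let $[z_0,\dots,z_i]$ denote the divided difference in $t$. Applying $\Lambda$ to Newton's formula for $(x-t)^k$ gives
$$q(x)=\sum_{i=0}^k\Lambda(\omega_i)\,[z_0,\dots,z_i](x-t)^k.$$
Define $s$ by the same sum with $(x-t)_+^k$ in place of $(x-t)^k$. It belongs to the stated spline space.

Then $e=\sum_i\Lambda(\omega_i)e_i$, where
$$e_i(x)=[z_0,\dots,z_i](x-t)_+^k-1\{x>z_0\}\,[z_0,\dots,z_i](x-t)^k.$$
The function $e_i$ vanishes outside $(z_0,z_i]$. Bounding a divided difference by the $i$th derivative gives $|e_i|\lesssim(z_i-z_0)^{k-i}$ on that interval. So $\|e_i\|\lesssim(z_i-z_0)^{k-i+1/2}$.

Expanding $\omega_i$ in powers of $t-z_0$ gives
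$$|\Lambda(\omega_i)|\le\beta\ell^{-k-1/2}\prod_{l<i}(\ell+z_l-z_0).$$
The factors with $l<\nu$ are at most $2\ell$, and the others are at most $\ell+L$. So a term with $i<\nu$ has norm $\lesssim\beta$. A term with $i\ge\nu$ has norm $\lesssim\beta(1+L/\ell)^{k-\nu+1/2}$. ∎

**Gluing.** List $K$ as $t_1\le\dots\le t_N$, and set $t_0=0$ and $t_j=n$ for $j>N$. Given polynomials $p_0,\dots,p_N$, let $q_j=p_j-p_{j-1}$ and
$$G=p_0+\sum_{j=1}^Nq_j\,1\{x>t_j\}.$$
Thus $G=p_j$ on $(t_j,t_{j+1}]$.

Apply Lemma C.1 to each $q_j$ with knots $t_j,\dots,t_{j+k}$, and call the error $e^{(j)}$. Truncated powers at $n$ vanish on $[n]$, so $G+\sum_je^{(j)}\in S(K)$. Each integer lies in at most $k$ of the intervals $(t_j,t_{j+k}]$. Hence
$$\operatorname{dist}(\theta,S(K))^2\le2\|\theta-G\|^2+2k\sum_j\|e^{(j)}\|^2.\tag{5}$$

### C.2. Proof of Theorem 5.3

By a union bound over intervals, $\|\epsilon\|^*_{[n]}\le\lambda$ with probability at least $1-\delta$. We work on this event.

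**Step 1: properties of a pass.** If an alarm closes the interval $I=[b,t]$, then $d_I(\theta)>\lambda$. So the pass is sound, and Lemma A.2 gives $N\lesssim M$.

On any alarm-free interval $I$, some polynomial $p$ satisfies
$$\|\theta-p\|_I^*\le3\lambda.\tag{6}$$
If $\theta$ has at most $k+3$ knots, apply Lemma A.1(2) on each of its pieces. This gives $\|\theta-p\|_I\lesssim\lambda$, which proves promptness.

**Step 2: local polynomials.** Let $D=(\lambda/V)^{2/(2k+1)}$. The assumption $C\le\sigma n^k$ gives $D\ge1$. If $D\ge n$, then $d_{[n]}(\theta)\lesssim\lambda$ by Lemma A.2, and we may skip to Step 4. So assume $D<n$.

Put $\nu=\min(r,k+1)$ and $\Delta=\lceil(k+1)D\rceil$. For $0\le j\le N$, let
$$J_j=[t_j-\Delta,\ t_{j+\nu}+\Delta]\cap[n].$$
We claim that some polynomial $p_j$ satisfies
$$\|\theta-p_j\|^*_{J_j}\lesssim\lambda.\tag{7}$$

The interval $(t_j,t_{j+\nu})$ contains fewer than $r$ knots. So some pass has no knot there, and hence no alarm in $I=(t_j+r,t_{j+\nu}-r)$.

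If $I$ has fewer than $\Delta$ integers, then $J_j$ has length $O(D)$, and Lemma A.2 gives (7).

Otherwise take $p_j$ from (6). Let $I'$ be the last $\Delta$ integers of $I$, and let $I''$ be $I'$ together with the part of $J_j$ to its right. Since $I''$ has length $O(D)$, some polynomial $p'$ has $\|\theta-p'\|_{I''}\lesssim\lambda$. Then $\|p_j-p'\|^*_{I'}\lesssim\lambda$, and Lemma A.1(1) gives $\|p_j-p'\|_{I''}\lesssim\lambda$. Thus $\|\theta-p_j\|_{I''}\lesssim\lambda$.

The left end is symmetric. The multiresolution norm is subadditive over consecutive intervals, so (7) follows.

**Step 3: approximation.** Glue the polynomials $p_j$. The overlap $O_j=J_{j-1}\cap J_j$ contains $t_j,\dots,t_{j+\nu-1}$ and has at least $\max(D,k+1)$ integers. By (7), $\|q_j\|^*_{O_j}\lesssim\lambda$. So Lemma A.1(1) lets us apply Lemma C.1 with $\ell=|O_j|$ and $\beta\lesssim\lambda$.

We have $\sum_j(t_{j+k}-t_j)\le kn$, and $2k-2r+1\ge1$ when $r\le k$. Therefore
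$$\sum_j\|e^{(j)}\|^2\lesssim\lambda^2\big[N+1\{r\le k\}(n/D)^{2k-2r+1}\big].$$

To bound $\|\theta-G\|$, partition $[n]$ greedily into maximal intervals with $d_I(\theta)\le\lambda$. Extending each interval but the last by one point and applying Lemma A.2 shows that there are $O(1+M)$ of them. Refine this partition by $K$. On each resulting piece, (7) and Lemma A.1(2) give $\|\theta-G\|_I\lesssim\lambda$. Hence $\|\theta-G\|^2\lesssim\lambda^2(1+M)$.

**Step 4: estimation.** Since $S(K)\subset F(K)$,
$$\|\hat s-\theta\|^2\le\operatorname{dist}(\theta,S(K))^2+\|P_{F(K)}\epsilon\|^2,$$
where $P_{F(K)}$ is the orthogonal projection. By Lemma A.1(2), the last term is $\lesssim(N+1)\lambda^2$. Adding crossovers can only reduce the first term, and it multiplies the number of cells by at most a constant.

Together with (5), this yields
$$\|\hat s-\theta\|^2\lesssim\lambda^2\big[1+M+1\{r\le k\}(n/D)^{2k-2r+1}\big].$$
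Finally, $\lambda^2\asymp nv$, $M\asymp(C^2/v)^{1/(2k+3)}$, and $n/D\asymp(C^2/v)^{1/(2k+1)}$. Divide by $n$. ∎

### C.3. Proof of Proposition 5.4

Let $g_l$ be the projection of $\theta$ onto $F(K_l)$. If $N\le k$, some $K_l$ is empty and the claim is immediate.

Otherwise, for $0\le j\le N-k$, some set $K_{l(j)}$ contains none of $t_{j+1},\dots,t_{j+k}$. Let $p_j$ be the polynomial piece of $g_{l(j)}$ on $(t_j,t_{j+k+1}]$. For $j>N-k$, put $p_j=p_{N-k}$ and $e^{(j)}=0$.

At each integer, $G$ equals one of the $g_l$. So $\|\theta-G\|^2\le\sum_l\|\theta-g_l\|^2$.

For $1\le j\le N-k$, the interval $O_j=(t_j,t_{j+k}]$ has at least $2k\ge k+1$ integers. Lemma A.1(1) and Lemma C.1 with $\nu=k+1$ give
$$\|e^{(j)}\|\lesssim\|q_j\|_{O_j}\le\|\theta-g_{l(j)}\|_{O_j}+\|\theta-g_{l(j-1)}\|_{O_j}.$$
Each integer lies in at most $k$ of the $O_j$, so (5) proves the inequality.

For the last claim, take $u=\lfloor n/2\rfloor$, $\theta=1\{x>u\}$, and $K_l=\{u+2l\}$ for $l=1,\dots,k$. The right side is $O(1)$. The left side is $\gtrsim n$ by Lemma B.1 with $\nu=k$. ∎
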